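# IDEAL DENOISING WITHOUT THE LOGARITHM FOR SIGNALS IN UNIFORM AND OTHER SHARP-EDGED NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known oracle inequalities for denoising in a library of orthonormal bases lose a factor proportional to the logarithm of the size of the library, for uniform noise as much as for Gaussian noise. We show that, in mean square, this loss can be avoided for uniform noise and other bounded laws with sharp edges. In any single basis the oracle risk is attained up to a constant independent of the dimension. For a library with upper frame bound $K$, the optimal worst-case factor is $(\kappa+o(1))\log K$, where $\kappa$ is given by a one-dimensional variational formula. For uniform noise the factor is $(\frac34+o(1))\log_2K$.

Key words: Signal Denoising. Oracle Inequalities. Libraries of Bases. Uniform Noise. Frame Bounds. Mutual Information.

Subject classification: 62C20, 42C40, 94A12

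## 1. Introduction

This paper is about the price of imitating an oracle. A signal $s\in\mathbb R^n$ is observed in additive white noise, and a library $\mathcal L$ of orthonormal bases is given. We seek estimators $\hat s$ such that

$$\mathbb E\|\hat s-s\|^2\le c\,\min_{\mathcal B\in\mathcal L}\mathcal R(s,\mathcal B)\qquad\text{for all }s\in\mathbb R^n.\tag{1}$$

Here $\mathcal R(s,\mathcal B)$ is the risk of an oracle which knows $s$ and uses it to decide which coefficients in the basis $\mathcal B$ to keep (see (2)).

For Gaussian noise, Donoho and Johnstone [1], [2] obtained inequalities of this kind with $c$ of order $\log M_n$, where $M_n\ge n$ is the number of vectors in the library. They also showed that a logarithm is necessary, even for one basis. Ferrando and Pyke [3] extended the upper bound to strict sub-Gaussian noise, with the uniform law as their leading example. Their bound is the same for uniform and for Gaussian noise, and we ask whether it has to be. In the standard basis it does not, since one can threshold at the edge of the noise. But in a basis of spread-out vectors the coefficients of uniform noise are nearly Gaussian, and one expects the logarithm to return.

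Our main result, Theorem 3, shows that it does not return in any basis. For uniform noise, and for all the laws of Definition 1, the factor in (1) is controlled by the *redundancy* $K$ of the library, whatever its size and dimension. A single basis has $K=1$, and a wavelet packet library has $K\le1+\log_2n$. We find the optimal coefficient of $\log K$ for each such law, and evaluate it for uniform noise and for random signs. The estimators are obtained from a minimax theorem; we do not claim a fast algorithm.

The idea is as follows. If a guess $a$ equals $s$, no coordinate of $y-a$ leaves the range of the noise. The coordinates that do leave it form a new observation of $s-a$, whose noise vanishes with $s-a$. After thresholding at a *constant* level, the energy of this noise over the whole library is at most $K\|s-a\|^2$. A randomized matching pursuit therefore finds a correct vector with probability of order at least $1/K$ at each step, which describes $s$ with about $\log K$ nats per coefficient. The pursuit still works on a heavily degraded copy of the data. We use the information that this copy leaves out to turn the description into a risk bound.

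Section 2 reviews earlier work, and Section 3 introduces the class of noise laws. Theorem 3 is stated and proved in Section 4, and Section 5 discusses its hypotheses. Appendix A proves the results about the noise, and Appendix B contains three auxiliary lemmas.

## 2. Summary of Known Results

The data are $y=s+z$, where the coordinates of $z$ are independent copies of a variable $Z$ with known law $\nu$, mean zero and variance $\sigma^2>0$. A library $\mathcal L$ is a finite set of orthonormal bases of $\mathbb R^n$. The set of distinct vectors occurring in it is $\mathcal M$, and $M_n=\#\mathcal M$. Logarithms are natural unless marked otherwise. We write $H$ for entropy, $I$ for mutual information, and $\operatorname{mmse}(X|Y)=\mathbb E\|X-\mathbb E[X|Y]\|^2$.

### 2.1. The oracle risk.

As in [2] and [3], put

$$\mathcal R(s,\mathcal B)=\sum_{e\in\mathcal B}\min(\langle s,e\rangle^2,\sigma^2),\qquad \mathcal R^\star(s,\mathcal L)=\min_{\mathcal B\in\mathcal L}\mathcal R(s,\mathcal B).\tag{2}$$

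For Gaussian noise and one basis, soft thresholding has risk at most $(2\log n+1)(\sigma^2+\mathcal R(s,\mathcal B))$, and asymptotically no estimator improves on the factor $2\log n$ [1]. For libraries, the following result of [3] extends [2].

**Theorem 1** (Ferrando and Pyke). *Let $z$ be a centered random vector with covariance $\sigma^2\mathrm{Id}$ and $\mathbb E\exp\langle u,z\rangle\le\exp(\sigma^2\|u\|^2/2)$ for all $u$. Let $M_n\ge15$ and $\lambda>2$. Hard thresholding in an empirically chosen basis gives, with probability at least $1-\mathrm e/M_n$,*

$$\|\hat s-s\|^2\le\frac{8\lambda^2}{\lambda-2}\,(1+5\log M_n)\,\mathcal R^\star(s,\mathcal L).$$

Averkamp and Houdré [4] study ideal thresholding in one basis for non-Gaussian laws, compactly supported ones included. Exponential weighting gives mean square oracle inequalities for many laws [5]. For Gaussian noise it reduces the factor to order $\log(\mathrm eM_n/k)$ for signals with $k$ terms [6]. These general bounds still grow with the dimension.

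It is well known that the edges of uniform noise allow unusually fast estimation. See Rangan and Goyal [7] for reconstruction from oversampled data, and Yi and Neykov [8] for regression, including sparse regression, under conditions on the design. We know of no earlier dimension-free inequality (1) valid in every basis, nor of one governed by redundancy.

Our proof borrows several ideas. Matching pursuit is due to Mallat and Zhang [9], and sampling in proportion to residual energy appears in [10]. Bounding risk through the chain rule for information is the method of Yang and Barron [11]. The lower bound is a random coding argument.

## 3. Sharp-Edged Noise

**Definition 1.** The law $\nu$ is *sharp-edged* if one of the following holds.

(a) $Z$ takes finitely many values.

(b) $Z$ has a bounded density which vanishes outside a bounded interval $[z_-,z_+]$ and is bounded away from zero on $(z_-,z_-+\delta)\cup(z_+-\delta,z_+)$ for some $\delta>0$.

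This covers both non-Gaussian examples of strict sub-Gaussian laws in [3], namely the three-point laws and the uniform law. Throughout, $b$ is a bound for $|Z|$.

**Definition 2.** The *denoising constant* of $\nu$ is

$$\kappa=\sup_X\frac{\operatorname{mmse}(X|X+Z)}{\sigma^2\,I(X;X+Z)},\tag{3}$$

where $X$ ranges over bounded nonconstant real random variables independent of $Z$. The ratio is zero when the information is infinite.

The constant is invariant under scaling. For the Gaussian law it equals $2$, by the identity of Guo, Shamai and Verdú [12].

**Theorem 2.** *If $Z$ is uniform on $[-m,m]$, then $\kappa=3/(4\log2)$. If $Z=\pm m$ with equal probabilities, then $\kappa=1/\log2$.*

In the next three lemmas $\nu$ is sharp-edged and $\sigma=1$. They are proved, together with Theorem 2, in Appendix A.

**Lemma 1.** $0<\kappa\le4b^2$.

The second lemma supplies the new observation mentioned in the Introduction.

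**Lemma 2.** *Let $V$ be bounded, symmetric and independent of $Z$, with an atom at its essential supremum ($V=0$ is allowed). There are a function $g$, with $g(t)-t$ bounded, and constants $0<c_0\le1\le\Lambda$ with the following property. For every real $h$, if $\psi(h)=\mathbb Eg(h+Z+V)$ and $\zeta=g(h+Z+V)-\psi(h)$, then*

$$h\psi(h)\ge c_0h^2,\qquad \mathbb E|g(h+Z+V)|\le\Lambda|h|,\qquad|\zeta|\le\Lambda,\qquad\mathbb E\zeta^2\le\Lambda|h|.\tag{4}$$

The third is a form of (3) that is stable when $X$ is replaced by an approximation.

**Lemma 3.** *Given $\varepsilon,R>0$ there is a constant $C$ such that*

$$\operatorname{mmse}(X|Y)\le(\kappa+\varepsilon)\,I(U;Y)+C\,\mathbb E(X-U)^2$$

*whenever $U,X,Y$ take values in $[-R,R]$ and the conditional law of $Y-X$ given $(U,X)$ equals $\nu$ on the event $|X-U|\le1$.*

## 4. Library of Bases and Sharp-Edged Noise

Define the *redundancy* of $\mathcal L$ to be the upper frame bound of its vectors,

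$$K=K(\mathcal L)=\max_{\|u\|=1}\sum_{e\in\mathcal M}\langle u,e\rangle^2.$$

Then $M_n/n\le K\le M_n$. If $\mathcal M$ is a union of $r$ orthonormal bases, then $K\le r$, however many bases of $\mathcal L$ are assembled from these vectors.

**Theorem 3.** *Let $\nu$ be sharp-edged and let $\varepsilon>0$.*

*(i) There is a constant $C$, depending only on $\nu$ and $\varepsilon$, such that for every $n$ and every library $\mathcal L$ in $\mathbb R^n$ some estimator satisfies*

$$\mathbb E\|\hat s-s\|^2\le\big((\kappa+\varepsilon)\log K(\mathcal L)+C\big)\,\mathcal R^\star(s,\mathcal L)\qquad\text{for all }s\in\mathbb R^n.\tag{5}$$

*(ii) For every large integer $N$ there is a library with $K(\mathcal L)\le N$, in dimension $n=O(\log N)$, such that for every estimator some signal has*

$$\mathcal R^\star(s,\mathcal L)\le\sigma^2\qquad\text{and}\qquad\mathbb E\|\hat s-s\|^2\ge(\kappa-\varepsilon)\,\sigma^2\log N.$$

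*Proof of (i).* Scale so that $\sigma=1$. For $L>2b+2$, let $V$ equal each of $\pm L$ with probability $1/(2L)$, and otherwise be uniform on $(-L,L)$. The probability

$$p_L=P(|V|\le L-2b-2)$$

tends to $1$ as $L\to\infty$. Fix $L$ with $(\kappa+\varepsilon/2)/p_L\le\kappa+\varepsilon$. From now on $C$ denotes constants depending only on $\nu$ and $\varepsilon$.

Let $X$ be a random signal with finitely many values, and let $\eta$ be a vector of independent copies of $V$, with $X,z,\eta$ independent. Put

$$Y=X+z,\qquad W=Y+\eta,\qquad\bar k=\mathbb E\,\mathcal R^\star(X,\mathcal L).$$

By Lemma 6 in Appendix B, it suffices to prove

$$\operatorname{mmse}(X|Y)\le\big((\kappa+\varepsilon)\log K+C\big)\bar k.\tag{6}$$

We first construct a finitely valued vector $U$, a function of $(X,W)$, such that

$$H(U|W)\le(\log K+C)\,\bar k,\qquad\mathbb E\|X-U\|^2\le C\bar k.\tag{7}$$

We then show that every finitely valued function $U$ of $(X,W)$ satisfies

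$$p_L\operatorname{mmse}(X|Y)\le(\kappa+\varepsilon/2)\,H(U|W)+C\,\mathbb E\|X-U\|^2.\tag{8}$$

Together these give (6).

**Step 1: a randomized pursuit.** Take $g,\psi,c_0,\Lambda$ from Lemma 2 for this $V$, and let $g$ and $\psi$ act on vectors coordinatewise. Put

$$\omega_e(\xi)=(|\langle\xi,e\rangle|-\Lambda)_+^2,\qquad\Phi(\xi)=\Big(\sum_{e\in\mathcal M}\omega_e(\xi)\Big)^{1/2}.\tag{9}$$

$\Phi(\xi)$ is the distance from $(\langle\xi,e\rangle)_{e\in\mathcal M}$ to a cube. Hence $\Phi$ is convex and $\sqrt K$-Lipschitz.

Given $W$, start at $a=0$ and repeat the following.

1. Compute $\xi=g(W-a)$. Select $e\in\mathcal M$ with probability $\omega_e(\xi)/(2K+2\Phi(\xi)^2)$. With the remaining probability, which is at least $1/2$, stop and output $a$.
2. If $e$ was selected, draw an integer $q$ with probability proportional to $\exp(-(q-\langle W,e\rangle)^2)$, and replace $a$ by $a+qe$.

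The normalizing sum in the second item is at most $1+\sqrt\pi<3$. Let $\Pi_W$ be the law of the output. It is a probability on a countable set and depends only on $W$. By Gibbs' inequality, any finitely valued $U$ satisfies

$$H(U|W)\le\mathbb E\big[-\log\Pi_W(U)\big].\tag{10}$$

**Step 2: proof of (7).** Condition on $X=x$. Let $k=\mathcal R^\star(x,\mathcal L)$, let $\mathcal B$ be a basis attaining it, and let $S=\{e\in\mathcal B:|\langle x,e\rangle|>1\}$. By (10), it is enough to define $U$ so that

$$\mathbb E\big[-\log\Pi_W(U)\big]\le(\log K+C)k,\qquad\mathbb E\|x-U\|^2\le Ck.\tag{11}$$

Suppose first that $S$ is empty, so that $k=\|x\|^2$. Take $U=0$. The pursuit stops at once with probability at least $\exp(-\Phi(g(W))^2/K)$. Write $g(W)=\psi(x)+\zeta$. Then $\Phi(g(W))\le\Lambda\sqrt K\|x\|+\Phi(\zeta)$, and Lemma 4 in Appendix B gives $\mathbb E\Phi(g(W))^2\le CKk$. This proves (11) in this case.

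Now let $S$ be nonempty, so that $1\le\#S\le k$. For $e\in S$ let $q_e\neq0$ be an integer nearest to $\langle x,e\rangle$. For $T\subseteq S$ put

$$x_T=\sum_{e\in T}q_ee,\qquad h_T=x-x_T,\qquad\zeta_T=g(W-x_T)-\psi(h_T).$$

Note that $\|h_S\|^2\le k$. For $T\ne S$ let $d_T$ be the unit vector along $x_S-x_T=h_T-h_S$, and define

$$\Delta=\max_{T\ne S}\ \max\Big\{0,\ -\langle\zeta_T,d_T\rangle,\ \frac{\Phi(\zeta_T)-\mathbb E\Phi(\zeta_T)}{\sqrt K}\Big\}.$$

Each $\zeta_T$ has independent centered coordinates bounded by $\Lambda$. Lemma 5 and a union bound give $P(\Delta>t)\le2^{k+1}\exp(-t^2/8\Lambda^2)$, so

$$\mathbb E\Delta^2\le Ck.\tag{12}$$

Call $T$ *final* if

$$\|h_T\|\le\frac{8\Lambda}{c_0}\big(\sqrt k+\Delta\big).\tag{13}$$

This property depends only on $x$ and $W$, and $S$ itself is final.

Suppose the pursuit is at $x_T$ with $T$ not final. Write $h=h_T$ and $\xi=\psi(h)+\zeta_T$. By (4),

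$$\langle\psi(h),h-h_S\rangle\ge c_0\|h\|^2-\Lambda\|h\|\sqrt k\ge\frac{c_0}2\|h\|^2.$$

Since $\|h-h_S\|\le2\|h\|$, we get $\langle\xi,d_T\rangle\ge\frac{c_0}4\|h\|-\Delta$. The vector $d_T$ lies in the span of the orthonormal set $S\setminus T$. Therefore

$$\Big(\sum_{e\in S\setminus T}\omega_e(\xi)\Big)^{1/2}\ge\langle\xi,d_T\rangle-\Lambda\sqrt k\ge\frac{c_0}8\|h\|.$$

On the other hand, by Lemma 4,

$$\Phi(\xi)\le\Lambda\sqrt K\|h\|+\Phi(\zeta_T)\le\sqrt K\big(\Lambda\|h\|+\|h\|+\Delta\big)\le3\Lambda\sqrt K\|h\|.$$

As $\|h\|\ge1$, the pursuit selects a vector of $S\setminus T$ with probability at least $c_1/K$, where $c_1=c_0^2/(1280\Lambda^2)$.

Let $p(T)$ be the probability, given $W$, that the pursuit started at $x_T$ outputs $x_{T'}$ for some final $T'$. We claim that

$$p(T)\ge\frac12\prod_{e\in S\setminus T}\frac{c_1}{3K}\exp\big(-(q_e-\langle W,e\rangle)^2\big).$$

For final $T$ this holds because the pursuit stops with probability at least $1/2$. For other $T$ it follows by induction on $\#(S\setminus T)$, on summing over the moves from $x_T$ to $x_{T\cup\{e\}}$ with $e\in S\setminus T$.

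Apply the claim to $T=\emptyset$. There are at most $2^k$ final sets, so one of them satisfies

$$-\log\Pi_W(x_T)\le(\log K+C)k+\sum_{e\in S}(q_e-\langle W,e\rangle)^2.$$

Let $U=x_T$ for the first such set in a fixed ordering. Each term of the last sum has mean at most $\frac14+\operatorname{Var}(Z+V)$, which gives the first half of (11). The second half follows from (12) and (13).

**Step 3: proof of (8).** Let $F=(F_1,\dots,F_n)$ with $F_i=\mathbf 1\{|\eta_i|<L\}$, and put

$$G_i=(W,F,Y_1,\dots,Y_{i-1}),\qquad A_i=\{F_i=1,\ |U_i-W_i|\le L-b-1\}.$$

The event $A_i$ is determined by $(U_i,G_i)$. The chain rule therefore gives

$$H(U|W)\ge I(U;Y|W,F)=\sum_iI(U;Y_i|G_i)\ge\sum_iI(U_i;Y_i|G_i,\mathbf 1_{A_i}).\tag{14}$$

Given $(X,W,F)$, the variables $z_1,\dots,z_n$ are independent, and the law of $z_i$ is its conditional law given $(z_i+\eta_i,F_i)$. On $\{F_i=1\}$, the pair $(z_i,z_i+\eta_i)$ has law proportional to $\nu(du)\,\mathbf 1\{|t-u|<L\}\,dt$. Hence, given $(X,G_i)$, the variable $z_i$ still has law $\nu$ whenever $F_i=1$ and $|W_i-X_i|\le L-b$. This applies in particular on $A_i\cap\{|X_i-U_i|\le1\}$.

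Since $U$ is a function of $(X,G_i)$, Lemma 3 applies to the conditional law of $(U_i-W_i,X_i-W_i,Y_i-W_i)$ given $G_i$ and $A_i$, with $R=L+b$ and $\varepsilon/2$ in place of $\varepsilon$. Let $\phi_i=\phi_i(G_i,Y_i)$ be the conditional mean of $X_i$ given $(G_i,Y_i)$ under $P(\cdot|A_i)$. We choose it within $b$ of $Y_i$ everywhere, and take $\phi_i=Y_i$ if $P(A_i)=0$. Averaging over $G_i$ gives

$$\mathbb E\big[(X_i-\phi_i)^2;A_i\big]\le(\kappa+\varepsilon/2)\,I(U_i;Y_i|G_i,\mathbf 1_{A_i})+C\,\mathbb E(X_i-U_i)^2.\tag{15}$$

Let $D_i=\{|\eta_i|\le L-2b-2\}$. Then $D_i\subseteq A_i\cup\{|X_i-U_i|>1\}$. Moreover, $\eta$ is independent of $(X,Y)$, and for fixed $\eta$ the variable $\phi_i$ is a function of $Y$. Thus

$$p_L\operatorname{mmse}(X_i|Y)\le\mathbb E\big[(X_i-\phi_i)^2;D_i\big]\le\mathbb E\big[(X_i-\phi_i)^2;A_i\big]+4b^2\,\mathbb E(X_i-U_i)^2.$$

Summing over $i$ and using (14) and (15) proves (8). □

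*Proof of (ii).* Again let $\sigma=1$, and assume $\varepsilon<\kappa$. Choose a variable in (3), with error $m_0$ and information $I_0$, and a number $I_1>I_0$ such that $m_0/I_1>\kappa-\varepsilon$. Put $n=\lfloor(\log N)/I_1\rfloor$.

Let $X$ consist of $n$ independent copies of this variable, and let $Y=X+z$. Let $\ell(x,y)$ be the density of the law of $(X,Y)$ with respect to $P_X\otimes P_Y$; it exists because $I_0<\infty$. Draw signals $X^1,\dots,X^N$ independently from $P_X$, and write $\ell_j=\ell(X^j,y)$. For almost every draw, the Bayes risk of the uniform prior on these signals is

$$\int\frac{\sum_{j,l}\ell_j\ell_l\|X^j-X^l\|^2}{2N\sum_j\ell_j}\,P_Y(dy).$$

Each $\ell_j$ has mean $1$ for almost every $y$. By symmetry, and Jensen's inequality in $X^3,\dots,X^N$, the average of this risk over the draw is at least

$$\frac12\int\|X^1-X^2\|^2\,\frac{N-1}{N-2+\ell_1+\ell_2}\ \ell_1\ell_2\,d(P_X\otimes P_X\otimes P_Y).$$

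Under the probability with density $\ell_1\ell_2$, the signals $X^1,X^2$ are conditionally independent draws from the law of $X$ given $Y$. So $\frac12\|X^1-X^2\|^2$ has mean $nm_0$, and it is bounded by a constant times $n$. By the law of large numbers, $n^{-1}\log\ell_j\to I_0<I_1$ in probability for $j=1,2$. The fraction, which is at most $2$ for $N\ge3$, therefore tends to $1$ in probability.

Consequently some draw has Bayes risk at least $(1-o(1))nm_0$, which exceeds $(\kappa-\varepsilon)\log N$ for large $N$. For each signal of this draw, choose an orthonormal basis in which it has at most one nonzero coefficient. These bases form a library with $K\le N$, in which each of the signals has oracle risk at most $1$. □

**Comparison of Factors:**

Let $c_\nu(K)$ be the infimum of the factors $c$ for which (1) can be achieved in all libraries of redundancy at most $K$, in all dimensions. Theorems 2 and 3 say that $c_\nu(K)$ is finite and that, as $K\to\infty$,

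$$c_\nu(K)\sim\kappa\log K,\qquad c_{\rm uniform}(K)\sim\tfrac34\log_2K,\qquad c_{\rm signs}(K)\sim\log_2K.$$

The libraries in part (ii) have $M_n\le Nn$. The same coefficients are therefore optimal for bounds stated in terms of $\log M_n$.

For one basis, or a fixed number of bases, the factor in (5) is bounded. The vectors of a wavelet packet library form $1+\log_2n$ orthonormal bases, one for each level. For uniform noise the factor there is at most $(\frac34+o(1))\log_2\log_2n$. In each of these cases the factor in Theorem 1 has order $\log n$.

## 5. Discussion

Boundedness of the noise is not enough for Theorem 3, even when combined with the strict sub-Gaussian property. The following is proved in Appendix A.

**Proposition 1.** *Suppose $Z$ has a density $f$ with finite Fisher information $\mathcal J=4\int((\sqrt f)')^2$. Let $n\ge4$ be a power of two, and let $\mathcal B$ be the Walsh–Hadamard basis. For every estimator some signal has $\mathcal R(s,\mathcal B)\le\sigma^2$ and $\mathbb E\|\hat s-s\|^2\ge(\log n)/(16\mathcal J)$.*

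The sum of three independent copies of a uniform variable is bounded and has finite Fisher information. It is strictly sub-Gaussian by [3, Appendix A]. So the class considered in [3] contains bounded laws for which the logarithm is necessary, as well as laws for which it is not.

Theorem 3 concerns mean square error. By Markov's inequality it gives a dimension-free bound at any fixed confidence level. At the level $1-\mathrm e/M_n$ of Theorem 1, however, the confidence requirement itself forces a logarithm. To see this, let the noise be uniform on $[-m,m]$. Compare the zero signal with a signal equal to $m$ on $d$ coordinates and zero elsewhere, in a basis containing its direction. The two laws of $y$ share mass $2^{-d}$, so under one of them the squared error is at least $dm^2/4$ with probability at least $2^{-d-1}$. Now take $d=\lfloor\log_2n\rfloor-3$.

Unlike the procedure of [2] and [3], our estimator uses the law of the noise and the independence of its coordinates. We do not know whether (5) can be achieved in polynomial time. Nor do we know whether the factor $\log\log n$ is necessary for wavelet packets, since the lower bound uses other libraries.

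## Appendix A. Noise Results

We use the variational inequality

$$\mathbb E_Pf\le D(P\|Q)+\log\mathbb E_Q\exp f,\tag{16}$$

where $D$ is relative entropy.

**Proof of Lemma 1:**

For some $a\neq0$ the laws of $Z$ and $Z+a$ are not mutually singular. Taking $X$ uniform on $\{0,a\}$ gives $\kappa>0$.

For the upper bound, let $Y=X+Z$ and $m_0=\operatorname{mmse}(X|Y)$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. Then $\mathbb E[Z(X'-X)]=m_0$ and $\mathbb E(X'-X)^2=2m_0$. Apply (16), conditionally on $X$, to

$$f=tZ(X'-X)-\tfrac12t^2b^2(X'-X)^2,$$

with $Q$ the product of the conditional laws of $Z$ and $X'$. Hoeffding's lemma gives $\mathbb E_Q\exp f\le1$. Hence

$$(t-t^2b^2)\,m_0\le I(Z;X'|X)\le I(Y;X')=I(X;Y).$$

Take $t=1/(2b^2)$. □

**Proof of Lemma 2:**

Let $[\alpha,\beta]$ be the smallest closed interval carrying $\tilde Z=Z+V$. Put $\iota=0$ in case (a) of Definition 1 and $\iota=1$ in case (b). Define

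$$g(t)=(t-\beta+\iota)\mathbf 1\{t>\beta\}+(t-\alpha-\iota)\mathbf 1\{t<\alpha\}.$$

For $h=0$ we have $g(\tilde Z)=0$ almost surely. We treat $h>0$; the case $h<0$ is analogous. Here $g(h+\tilde Z)\ge0$, and

$$\psi(h)\le h+\iota P(\tilde Z>\beta-h)\le Ch,$$

since $\tilde Z$ has a bounded density in case (b).

In case (a), $\psi(h)\ge hP(\tilde Z=\beta)$, and this probability is positive. In case (b), the atom of $V$ and the lower bound on the density give $\psi(h)\ge P(\tilde Z>\beta-h)\ge ch$ for small $h$ and some $c>0$. Also $\psi$ is nondecreasing and $\psi(h)\ge h-\beta$. So in both cases $\psi(h)\ge c_0h$ for all $h>0$.

Finally, $\zeta$ is bounded uniformly in $h$, because $g(t)-t$ and $\tilde Z$ are bounded. Hence $\mathbb E\zeta^2\le C\,\mathbb E|\zeta|\le2C\psi(h)$. Choose $\Lambda$ large enough. □

**Proof of Lemma 3:**

Suppose there is no such constant. Then there are admissible triples $(U_j,X_j,Y_j)$ such that

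$$\operatorname{mmse}(X_j|Y_j)>(\kappa+\varepsilon)I_j+j\delta_j,\qquad I_j=I(U_j;Y_j),\quad\delta_j=\mathbb E(X_j-U_j)^2.\tag{17}$$

The left side is at most $R^2$, so $\delta_j\to0$. Let $Z_j=Y_j-X_j$ on $\{|X_j-U_j|\le1\}$, and let $Z_j$ be a fresh copy of $Z$ elsewhere. Then $Z_j$ has law $\nu$, is independent of $(U_j,X_j)$, and $P(Y_j\ne X_j+Z_j)\le\delta_j$.

Along a subsequence the triples converge in law to $(U,U,U+Z)$, with $U$ bounded and independent of $Z$. Mutual information is lower semicontinuous under convergence in law. The mmse is upper semicontinuous, being an infimum over bounded continuous estimators. Hence

$$\operatorname{mmse}(U|U+Z)\ge(\kappa+\varepsilon)\,I(U;U+Z).$$

By (3), $U$ is constant. Thus $v_j=\operatorname{Var}U_j\to0$.

Translate each triple so that $\mathbb EU_j=0$; the variables remain uniformly bounded. The left side of (17) is at most $\mathbb EX_j^2\le2v_j+2\delta_j$. For large $j$ it follows that $v_j>0$ and

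$$\delta_j=o(v_j),\qquad\mathbb EX_j^2=(1+o(1))v_j,\qquad I_j=O(v_j).\tag{18}$$

Take $g$ from Lemma 2 with $V=0$. By (4),

$$\mathbb E[U_jg(Y_j)]=\mathbb E[U_j\psi(X_j)]+O(\delta_j)\ge c_0\mathbb EX_j^2-\Lambda\sqrt{\delta_j\mathbb EX_j^2}-O(\delta_j)=(c_0+o(1))v_j.$$

Also $\mathbb Eg(Y_j)^2=O(\mathbb E|X_j|+\delta_j)\to0$.

Fix $t>0$, and apply (16) to $f=tU_jg(Y_j)$, with $Q$ the product of the marginal laws. Under $Q$ this function is uniformly bounded and centered, with second moment $o(v_j)$. So $\log\mathbb E_Q\exp f=o(v_j)$, and $\liminf I_j/v_j\ge tc_0$. Since $t$ is arbitrary, this contradicts (18). □

**Proof of Theorem 2:**

Let $Z$ be uniform on $[-\frac12,\frac12]$, so that $\sigma^2=1/12$. Put $Y=X+Z$ and $\gamma=1/(16\log2)$. We prove

$$\operatorname{mmse}(X|Y)\le\gamma\,I(X;Y).\tag{19}$$

For $X=\pm\frac14$ with equal probabilities, the error is $1/32$ and the information is $\frac12\log2$, so equality holds. Thus (19) gives $\kappa=12\gamma$, as claimed.

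The density of $Y$ is $q(y)=P(|X-y|<\frac12)$, and $I(X;Y)=-\int q\log q$. By discretization and dominated convergence it suffices to treat finitely valued $X$. Suppose (19) fails for one such variable. Among the laws on the same finite set, choose one that maximizes $\Psi=\operatorname{mmse}(X|Y)-\gamma I(X;Y)$. Then $\Psi>0$. Let $x_-$ and $x_+$ be the extreme points of the support of the maximizer.

*The maximizer is concentrated.* We claim that

$$P(X>x_-+1)<\tfrac16,\qquad P(X<x_+-1)<\tfrac16.\tag{20}$$

By reflection it is enough to prove the first inequality. Translate so that $x_-=0$, and let $F$ be the distribution function of $X$. The derivative of $\Psi$ along the line from the maximizer towards the point mass at $0$ vanishes. Computing it gives

$$\int_0^1\mathbb E[X|X\le t]^2\,dt+\gamma\int_0^1\log F(t)\,dt=\Psi>0.\tag{21}$$

For $0<p\le F(1)$, let $\tau(p)$ be the quantile function of $X$. Put $a(p)=p^{-1}\int_0^p\tau$ and $w=\tau-a\ge0$. Then $a'=w/p$ almost everywhere, and $\mathbb E[X|X\le t]=a(F(t))$. By Fubini's theorem,

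$$\int_0^1a(F(t))^2dt=\int_0^{F(1)}2aw(1-\tau)\frac{dp}p,\qquad\int_0^1\log\frac{F(1)}{F(t)}\,dt=\int_0^{F(1)}\tau\,\frac{dp}p.$$

Insert these in (21), and use $\tau=a+w$ and $2w^2+\gamma\ge2\sqrt{2\gamma}\,w$. We obtain

$$\gamma\log\frac1{F(1)}<\int_0^{F(1)}\big[2a(1-a-\sqrt{2\gamma})-\gamma\big]a'\,dp\le\max_{x\ge0}\big(0.576x^2-\tfrac23x^3-0.09x\big),$$

where the last step uses $\gamma>0.09$. The maximum occurs at $x=0.4827\ldots$ and is less than $0.016$. So $\log(1/F(1))<0.178<\log(6/5)$, which proves (20). In particular $x_+-x_-\le2$.

*An estimator.* Let $u=Y\bmod1$. It is uniform and independent of $X$. Given $u$, the variable $Y$ equals $u+j$ with probability $q(u+j)$, the mass that $X$ gives to the unit window centered at $u+j$. Let $v_u$ be the variance of this conditional law, and let $h_u$ be its entropy in bits. Then

$$16\gamma\,I(X;Y)=\mathbb Eh_u.$$

Put $r=Y-\mathbb E[Y|u]$. We have $\operatorname{Cov}(X,r)=\operatorname{Var}X$ and $\mathbb Er^2=\mathbb Ev_u\le\operatorname{Var}X+\frac1{12}$. For $\lambda\ge\frac12$, the estimator $\mathbb EX+\lambda r$ therefore has risk

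$$(1-2\lambda)\operatorname{Var}X+\lambda^2\,\mathbb Ev_u\le(1-\lambda)^2\,\mathbb Ev_u+\frac{2\lambda-1}{12}.$$

The choices $\lambda=0.5$ and $\lambda=0.55$ give

$$16\operatorname{mmse}(X|Y)\le\min\big\{4\,\mathbb Ev_u,\ 3.24\,\mathbb Ev_u+\tfrac2{15}\big\}.\tag{22}$$

*Comparison with the entropy.* Let $h(\alpha,\beta)$ and $v(\alpha,\beta)=\alpha+\beta-(\alpha-\beta)^2$ be the entropy in bits and the variance of the law $(\alpha,1-\alpha-\beta,\beta)$ on three consecutive integers. We need two inequalities:

$$h\ge4v\quad\text{on }[0,1]\times\{0\}\text{ and on }[0,\tfrac1{10}]\times[0,\tfrac16],\tag{23}$$

$$h\ge3.24v+\tfrac2{15}\quad\text{on }[\tfrac1{10},\tfrac9{10}]\times\{0\}\text{ and on }[\tfrac1{10},\tfrac16]\times[0,\tfrac16].\tag{24}$$

We have

$$\partial_\alpha^2(h-cv)=2c-\frac1{\log2}\Big(\frac1\alpha+\frac1{1-\alpha-\beta}\Big).$$

So for $c\le4$ the function $h-cv$ is concave in each variable on $[0,\frac16]^2$, and on the two rectangles it suffices to check the corners. Both $h$ and $v$ vanish at the origin. Up to symmetry, the other corners are:

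| $(\alpha,\beta)$ | $h$ is at least | $4v$ is at most | $3.24v+\frac2{15}$ is at most |
|---|---|---|---|
| $(1/10,\,0)$ | 0.468 | 0.360 | 0.425 |
| $(1/6,\,0)$ | 0.650 | 0.556 | 0.584 |
| $(1/10,\,1/6)$ | 1.091 | 1.049 | 0.983 |
| $(1/6,\,1/6)$ | 1.251 | not needed | 1.214 |

On the segment $\beta=0$, (23) is the standard bound $h(\alpha,0)\ge4\alpha(1-\alpha)$. It implies (24) for $\frac14\le\alpha\le\frac34$, where $v\ge3/16$. For $\frac1{10}\le\alpha\le\frac14$, the function $h-3.24v$ is concave, so (24) follows from its values at the endpoints. Symmetry about $\alpha=\frac12$ gives the rest.

For almost every $u$, at most three consecutive windows meet $[x_-,x_+]$. If at most two do, the conditional law has the form above with $\beta=0$. If three do, then $\alpha,\beta<\frac16$ by (20).

Suppose first that $\min(\alpha,\beta)\le\frac1{10}$ for almost every $u$ with three windows. Then $h_u\ge4v_u$ almost surely, by (23).

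Otherwise there is $t$ with $P(X<t)>\frac1{10}$ and $P(X>t+1)>\frac1{10}$. For almost every $u$, some window ends in $(t,t+1)$, and that endpoint has mass more than $\frac1{10}$ on each side. So, up to symmetry, (24) applies, and $h_u\ge3.24v_u+\frac2{15}$ almost surely.

In both cases (22) gives $\Psi\le0$. This contradiction proves (19).

*Random signs.* Let $Z=\pm\frac14$, so that $\sigma^2=1/16$. The residue $\theta=X\bmod\frac12$ is a function of $Y$. Adding to $Y$ an independent variable uniform on $[-\frac14,\frac14]$ produces noise uniform on $[-\frac12,\frac12]$. Given $\theta$, this addition can be undone almost surely, because $Y$ lies in a known coset of $\frac12\mathbb Z$. Applying (19) conditionally on $\theta$ gives

$$\operatorname{mmse}(X|Y)\le\gamma I(X;Y|\theta)\le\gamma I(X;Y).$$

Equality again holds for $X=\pm\frac14$. Hence $\kappa=16\gamma$. □

**Proof of Proposition 1:**

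Let $A^2=(\log n)/(4\mathcal J)$, and let $X$ be uniform on the $2n$ signals $\pm Ae$, $e\in\mathcal B$. Each coordinate $X_i$ is uniform on $\{\pm\delta\}$, where $\delta=A/\sqrt n$. Write $f_\pm=f(\cdot\mp\delta)$. Bounding relative entropy by the $\chi^2$ divergence gives

$$I(X_i;Y_i)\le\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\mathcal J\delta^2.$$

The noise coordinates are independent, so $I(X;Y)\le\sum_iI(X_i;Y_i)\le\frac14\log n$. By Fano's inequality, any rule for identifying $X$ fails with probability at least $\frac12$. The signals are at least $\sqrt2A$ apart, so the Bayes risk is at least $A^2/4$. □

## Appendix B. Intermediate Results

The first lemma is where the dimension disappears from the problem.

**Lemma 4.** *Let $h\in\mathbb R^n$, and let $\zeta$ have independent centered coordinates with $|\zeta_i|\le\Lambda$ and $\mathbb E\zeta_i^2\le\Lambda|h_i|$. Then the function $\Phi$ of (9) satisfies $\mathbb E\Phi(\zeta)^2\le K\|h\|^2$.*

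*Proof.* Fix $e\in\mathcal M$, with coordinates $e_i$. Since $\sum_ie_i^2\zeta_i^2\le\Lambda^2$,

$$2\Lambda\,(|\langle\zeta,e\rangle|-\Lambda)_+\le(\langle\zeta,e\rangle^2-\Lambda^2)_+\le\Big|\sum_{i\ne j}e_ie_j\zeta_i\zeta_j\Big|.$$

The last sum has second moment at most

$$2\Big(\sum_ie_i^2\,\mathbb E\zeta_i^2\Big)^2\le2\Lambda^2\Big(\sum_ie_i^2|h_i|\Big)^2\le2\Lambda^2\sum_ie_i^2h_i^2.$$

Thus $\mathbb E\omega_e(\zeta)\le\sum_ie_i^2h_i^2$. Sum over $e$, and use $\sum_{e\in\mathcal M}e_i^2\le K$ for each $i$. □

The second is Talagrand's concentration inequality for convex functions, in the form of [13, Theorem 6.10], rescaled.

**Lemma 5.** *If $\zeta$ has independent coordinates in $[-\Lambda,\Lambda]$ and $f$ is convex and $1$-Lipschitz, then $P(f(\zeta)>\mathbb Ef(\zeta)+t)\le\exp(-t^2/8\Lambda^2)$ for all $t>0$.*

The third is the usual passage from Bayes risks to a single estimator.

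**Lemma 6.** *Let $\nu$ be sharp-edged and let $\rho:\mathbb R^n\to[0,\infty)$. Suppose that $\operatorname{mmse}(X|X+z)\le\mathbb E\rho(X)$ for every finitely valued $X$ independent of $z$. Then some estimator satisfies $\mathbb E\|\hat s-s\|^2\le\rho(s)$ for all $s$.*

*Proof.* Consider the estimators $\hat s(y)=y+\phi(y)$ with $\phi:\mathbb R^n\to[-b,b]^n$. Every posterior mean has a version of this form.

In case (a) of Definition 1, take all such maps, with the product topology. The risks are finite sums, so no measurability condition is needed. In case (b), take the measurable maps, with the weak-$*$ topology of $L^\infty$. In both cases the set of maps is convex and compact, and the risk at each $s$ is convex and lower semicontinuous in $\phi$.

For a finite set of signals, the hypothesis and the minimax theorem [14] give one $\phi$ whose risk is at most $\rho$ on that set. The closed sets $\{\phi:\text{the risk at }s\text{ is at most }\rho(s)\}$ thus have the finite intersection property. By compactness they have a common point. □

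## References

[1] D. L. Donoho, I. M. Johnstone, Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** (1994) 425–455.

[2] D. L. Donoho, I. M. Johnstone, Ideal denoising in an orthonormal basis chosen from a library of bases. *C. R. Acad. Sci. Paris Sér. I* **319** (1994) 1317–1322.

[3] S. E. Ferrando, R. Pyke, *Ideal denoising for signals in sub-Gaussian noise.* Manuscript dated September 27, 2006.

[4] R. Averkamp, C. Houdré, Wavelet thresholding for non-necessarily Gaussian noise: idealism. *Ann. Statist.* **31** (2003) 110–151.

[5] A. Dalalyan, A. B. Tsybakov, Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning* **72** (2008) 39–61.

[6] P. Rigollet, A. B. Tsybakov, Exponential screening and optimal rates of sparse estimation. *Ann. Statist.* **39** (2011) 731–771.

[7] S. Rangan, V. K. Goyal, Recursive consistent estimation with bounded noise. *IEEE Trans. Inform. Theory* **47** (2001) 457–464.

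[8] Y. Yi, M. Neykov, *Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise.* arXiv:2108.07630.

[9] S. Mallat, Z. Zhang, Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.* **41** (1993) 3397–3415.

[10] A. Deshpande, L. Rademacher, S. Vempala, G. Wang, Matrix approximation and projective clustering via volume sampling. *Theory of Computing* **2** (2006) 225–247.

[11] Y. Yang, A. Barron, Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** (1999) 1564–1599.

[12] D. Guo, S. Shamai, S. Verdú, Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* **51** (2005) 1261–1282.

[13] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities.* Oxford University Press, 2013.

[14] K. Fan, Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** (1953) 42–47.
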